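\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\rhomax}{\rho_{\sf max}}
\newcommand{\MMD}{\mathsf{MMD}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Global Convergence of Gradient Descent-Ascent for Training Generative Adversarial Networks\\ on Isolated Points}
\author{Claude}
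\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative Adversarial Networks (GANs) are trained by gradient descent-ascent (GDA). When the discriminator uses an RBF kernel that is narrow compared with the distances between the true points, training is known to converge locally, but it can also diverge or end in mode collapse. We prove that in this regime GDA converges globally once there are enough generated points. For every finite data set on a torus of dimension $d\ge2$, every sufficiently small kernel width $\sigma$, and an explicit range of learning rates, GDA with $N_g$ equally weighted points converges from almost every initialization to a distribution with error at most $\sigma^{-(d+3)}/N_g$. The order $1/N_g$ is optimal. The algorithm uses no noise, reweighting or change of kernel. The proof rests on a description of all approximately stable configurations of the maximum mean discrepancy. The same description shows that, for any $N_g$, a sufficiently slow discriminator makes every equilibrium other than the true distribution unstable.
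\end{abstract}

\section{Introduction}
A generative model is useful only if it reproduces every mode of the data in the right proportion. Generative Adversarial Networks (GANs) \cite{goodfellow} pursue this goal through a game: a discriminator learns to separate true samples from generated ones, while a generator moves its samples toward places that the discriminator favors. Both players take gradient steps at the same time. This procedure, gradient descent-ascent (GDA), may fail to settle, and when it settles it may leave some modes with too much mass and others with too little.

Kernel discriminators, which describe wide networks in the tangent kernel regime \cite{jacot}, give a model in which these failures can be examined. Becker, Pandit, Rangan and Fletcher introduced the \emph{isolated points model}, where the kernel is narrow relative to the spacing of the true points \cite{becker22}. They exhibited two failures in it. A true point can hold on to an excess of generated points, which they call approximate mode collapse, and a generated point can be driven along forever by its own trace in the discriminator. In a second paper they computed the rate of convergence when the generated points start next to the true points \cite{becker23}.

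These results leave open whether training finds the true distribution from a generic start. The local theory cannot decide this. For a true point with several generated points, its stability condition asks that the true mass exceed the generated mass. This cannot hold at every true point unless some generated mass is left elsewhere. One therefore has to understand how mass leaves an overfull region, and whether it then reaches an underfull one across a space where the true points are almost invisible to the kernel.

In this work we show that, on a torus, both things happen for all but a bounded number of generated points.

\subsection{Prior Work on Kernel GANs and Main Contributions}
The linearization method of \cite{becker22,becker23} goes back to \cite{nagarajan,mescheder}. General results on GDA with a strongly concave maximizing player give convergence to stationary or local minimax points \cite{linjinjordan,fiez}, but say nothing about the quality of those points.

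With an optimal discriminator, training becomes gradient descent on the maximum mean discrepancy (MMD) \cite{gretton}, and global convergence is poorly understood even then. For smooth kernels the available guarantees assume an inequality along the trajectory or alter the dynamics \cite{arbel,kang,tian}. Unconditional results are known for the singular Coulomb kernel \cite{boufadene,chizat}, and local results for Sobolev kernels on the torus \cite{chizat}. Two recent papers are closest to ours. Lin and Rigollet \cite{linrigollet} prove global convergence of the mean-field flow for a class of smooth kernels on closed manifolds when the target is \emph{uniform}. Logarajah, Knoblauch and Sharrock \cite{logarajah} prove that overparameterization removes bad local minima of the RBF discrepancy in \emph{one dimension} when the \emph{weights are optimized} along with the positions.

Here the target is any finite data set, $d\ge2$, and the weights are fixed, so mass can only be transported. For a narrow RBF kernel we prove the following.
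\begin{itemize}
\item Simultaneous, discrete-time GDA converges from almost every initialization, with an error of the optimal order $1/N_g$ (Theorem~\ref{thm:global}).
\item Every distribution that is approximately second-order stationary for the MMD is close to the target (Theorem~\ref{thm:landscape}). With random perturbations, the error bound is reached in a number of steps polynomial in $N_g$ (Corollary~\ref{cor:time}).
\item For any number of generated points, slowing the discriminator destabilizes all incorrect equilibria (Theorem~\ref{thm:slow}). In high dimension we give explicit thresholds for this on $\Real^d$ (Proposition~\ref{prop:explicit}).
\end{itemize}
We know of no earlier global convergence theorem for such targets with a fixed RBF kernel and unmodified dynamics, even for an optimal discriminator.

\section{Model}\label{sec:model}
We use the GAN of \cite{becker22,becker23} with two changes. The data lie on the torus $\T^d=\Real^d/\mathbb Z^d$, so that generated points cannot be lost at infinity. We also keep all kernel interactions, whereas the isolated points model sets those between different regions to zero.

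\subsection{Target and Generated Distributions}
Let $d\ge2$. The two probability distributions are
\begin{equation}
\Prob_r=\sum_{i=1}^{N_r}p_i\delta_{x_i},\qquad
\Prob_g=\frac1{N_g}\sum_{j=1}^{N_g}\delta_{\xt_j}.
\end{equation}
We fix $p_0,D\in(0,1]$ such that all $p_i\ge p_0$ and the true points $X=\{x_i\}$ are at mutual distance at least $D$. The generator controls the locations $\Xt=(\xt_j)$.

\subsection{Kernel Discriminator}
The discriminator $f$ lies in the reproducing kernel Hilbert space $\Hil$ of the periodic RBF kernel
\begin{equation}
K_\sigma(x,x')=\sum_{n\in\mathbb Z^d}\exp\Big(-\frac{|x-x'+n|^2}{2\sigma^2}\Big).
\end{equation}
We write $\|\cdot\|$ for the norm of $\Hil$. The \emph{witness function} is
\begin{equation}
w=\int K_\sigma(\cdot,x)\,d(\Prob_r-\Prob_g)(x),
\end{equation}
and $\MMD(\Prob_r,\Prob_g)=\|w\|$. It vanishes only if $\Prob_g=\Prob_r$, because all Fourier coefficients of the kernel are positive.

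\subsection{Training Dynamics}
The generator minimizes, and the discriminator maximizes, $\int f\,d(\Prob_r-\Prob_g)-\frac\lambda2\|f\|^2$, where $\lambda>0$. With learning rates $\eta_d,\eta_g>0$ and $f^0=0$, GDA is
\begin{subequations}\label{eq:gda}
\begin{align}
f^{t+1}&=(1-\lambda\eta_d)f^t+\eta_d w^t,\\
\xt_j^{t+1}&=\xt_j^t+\frac{\eta_g}{N_g}\nabla f^t(\xt_j^t),
\end{align}
\end{subequations}
where $w^t$ is the witness function of $\Xt^t$. At an equilibrium, $f=w/\lambda$ and $\nabla w(\xt_j)=0$ for all $j$. We let $\rhomax$ be the spectral radius of the Jacobian of the update there. An equilibrium with $\rhomax>1$ is unstable.

\subsection{Hyperparameters and Rescaling}\label{sec:rescale}
It is convenient to measure length in kernel widths. Put $\ell=1/\sigma$, $y_i=\ell x_i$ and $z_j=\ell\xt_j$. These points lie on $\T_\ell=\Real^d/\ell\mathbb Z^d$. The kernel becomes $K(z-z')$, where $K$ is the periodization of
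\[
k(z)=e^{-|z|^2/2}.
\]
We write $K_z=K(\cdot-z)$, and $\partial_vK_z\in\Hil$ for its derivative in $z$ along $v$. The rescaled generated distribution is called $\mu$. With $g=\lambda f$, the updates are
\begin{equation}\label{eq:scaled}
g^{t+1}=(1-h)g^t+hw^t,\quad z_j^{t+1}=z_j^t+h\kappa\nabla g^t(z_j^t),
\end{equation}
where
\begin{equation}
h=\lambda\eta_d,\qquad \kappa=\frac{\eta_g}{\eta_dN_g\lambda^2\sigma^2}.
\end{equation}
For the kernel $k$ on $\Real^d$, derivatives of $K_z$ of order $0,1,2,3$ along unit vectors have squared norms at most $1,1,3,15$. We always take $\sigma$ so small that, on $\T_\ell$,
\begin{equation}\label{eq:bounds}
\|K_z\|,\ \|\partial_eK_z\|,\ \|\partial_e\partial_{e'}K_z\|,\ \|w\|\le2
\end{equation}
for unit vectors $e,e'$, and third derivatives have norm at most $4$. The bound on $w$ follows from $\|w\|^2\le2K(0)$.

\section{Global Convergence to the True Samples}

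\subsection{Measuring the error}
Let $V_i$ be the open ball of radius $\sigma$ around $x_i$, and let $\Delta_i=p_i-\Prob_g(V_i)$ be the mass difference of \cite{becker22}. Define
\begin{align}
\err(\Prob_g)={}&\sum_i|\Delta_i|+\sum_i\Big|\int_{V_i}\frac{x-x_i}{\sigma}\,d\Prob_g\Big|\nonumber\\
&+\int\min\Big\{1,\frac{\dist(x,X)^2}{\sigma^2}\Big\}d\Prob_g .
\end{align}
The three terms measure wrong proportions, displaced cluster means, and spread away from the true points. Taylor expansion and \eqref{eq:bounds} give
\begin{equation}\label{eq:mmderr}
\MMD(\Prob_r,\Prob_g)\le2\,\err(\Prob_g).
\end{equation}

\subsection{Main result}

\begin{theorem}[Global convergence]\label{thm:global}
There is $\sigma_0=\sigma_0(d,p_0,D)>0$ such that the following holds for all $\sigma\le\sigma_0$ and all $N_g$. Suppose that
\begin{equation}\label{eq:rates}
\eta_d\le\frac1\lambda,\qquad \frac{\eta_g}{\eta_d}\le\frac{N_g\lambda^2\sigma^2}{30}.
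\end{equation}
Then the iterates \eqref{eq:gda} converge to an equilibrium for every $\Xt^0$. For Lebesgue-almost every $\Xt^0$, the limiting generated distribution satisfies
\begin{equation}\label{eq:main}
\err(\Prob_g^\infty)\le\frac{\sigma^{-(d+3)}}{N_g}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:global}. However large $N_g$ is, at most $\sigma^{-(d+3)}$ generated points end outside the balls $V_i$, and the number in $V_i$ is within $\sigma^{-(d+3)}$ of $p_iN_g$. This holds even if the initial points are all drawn from a tiny ball around a single true point. Any fixed learning rates with $\eta_d\le1/\lambda$ satisfy \eqref{eq:rates} once $N_g$ is large.

\begin{remark}[Optimality in $N_g$]
Every configuration has $|\Delta_1|\ge\dist(p_1N_g,\mathbb Z)/N_g$. If $N_r\ge2$, this is at least $p_0/(2N_g)$ for one of any two consecutive values of $N_g$. So the order $1/N_g$ in \eqref{eq:main} cannot be improved by any algorithm.
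\end{remark}

\subsection{Stable configurations}
The main step is a statement about the MMD that does not involve the dynamics. It applies to arbitrary probability measures, in the coordinates of Section~\ref{sec:rescale}.

\begin{definition}\label{def:stable}
Let $\varepsilon\ge0$. A probability measure $\mu$ on $\T_\ell$ is \emph{$\varepsilon$-stable} if $|\nabla w|\le\varepsilon^3$ on $\supp\mu$ and
\begin{equation}\label{eq:stable}
\sum_jv_j^\top\nabla^2w(z_j)v_j\le\varepsilon\Big\|\sum_j\partial_{v_j}K_{z_j}\Big\|^2+\varepsilon^2\sum_j|v_j|^2
\end{equation}
for all finite sets of points $z_j\in\supp\mu$ and all $v_j\in\Real^d$.
\end{definition}

For example, a local minimum of the MMD over $N_g$ points is $(1/N_g)$-stable. A measure is $0$-stable when $\nabla w=0$ and $\nabla^2w\preceq0$ on its support.

\begin{theorem}[No spurious stable configurations]\label{thm:landscape}
There is $\sigma_0=\sigma_0(d,p_0,D)>0$ such that for $\sigma\le\sigma_0$ every $\varepsilon$-stable probability measure satisfies
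\[
\err(\mu)\le\sigma^{-(d+3)}\varepsilon .
\]
In particular, the true distribution is the only $0$-stable one.
\end{theorem}

The proof, in Appendix~\ref{app:landscape}, has two parts. The first shows that a true point cannot stably hold noticeably more than its own mass. If the surrounding cloud has positive radius, its outermost point is unstable in the radial direction. If the cloud is very tight, a fourth derivative of $w$ pulls two of its points apart.

The second part shows that the excess cannot rest in the space between the true points. Some true point must then be underfull, and it empties a large ball around itself. On the other hand, the second-order condition forces the remaining mass to be almost evenly spread. A weighted Hardy inequality carries the emptiness of the one ball across the whole torus. The positivity behind the even spreading is the one in the entropy identity of \cite{linrigollet}. We need a weighted form of it that tolerates the atoms of the target.

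\subsection{Number of iterations}
Theorem~\ref{thm:global} does not bound the time spent near saddle points. Because Theorem~\ref{thm:landscape} allows polynomially small errors, the perturbation method of \cite{jin17} supplies such a bound for a variant of the algorithm. If $\eta_d=1/\lambda$ and the generator uses the freshly updated discriminator, GDA is gradient descent on $\MMD^2$. The method of \cite{jin17} adds an occasional small random displacement to these steps.

\begin{corollary}\label{cor:time}
Let $\sigma\le\sigma_0$ and $\delta\in(0,1)$. From any initialization, perturbed gradient descent on $\MMD^2$ returns a configuration satisfying \eqref{eq:main}, with probability at least $1-\delta$, in $O\big(N_g^9\log^4(dN_g/\delta)\big)$ iterations.
\end{corollary}

\section{Stable Equilibria and the Learning Rates}
The eigenvalue formula of \cite{becker23} shows that excess mass at a true point acts as negative damping, and that the effect grows with $\eta_g/\eta_d$. Theorem~\ref{thm:landscape} turns this observation into a statement about all equilibria.

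\begin{theorem}[Slow discriminator]\label{thm:slow}
Let $\sigma\le\sigma_0$. For any $N_g$ and any learning rates, every equilibrium with $\rhomax\le1$ satisfies
\begin{equation}\label{eq:slow}
\err(\Prob_g)\le\sigma^{-(d+3)}\min\Big\{\frac1{N_g},\Big(\frac{\lambda^2\sigma^2\eta_d}{\eta_g}\Big)^{1/3}\Big\}.
\end{equation}
Moreover, there is $\gamma=\gamma(\Prob_r,\sigma,N_g)>0$ such that, if $\lambda^2\eta_d/\eta_g\le\gamma$, every equilibrium with $\Prob_g\ne\Prob_r$ has $\rhomax>1$.
\end{theorem}

So mode-collapsed equilibria can be destabilized either by adding generated points or by slowing the discriminator. In high dimension the second effect has a short direct proof with explicit constants, and the torus is not needed.

\begin{proposition}\label{prop:explicit}
Consider \eqref{eq:gda} on $\Real^d$ with the ordinary RBF kernel, $N_g=N_r=N\ge2$ and $p_i=1/N$. Suppose that $d\ge6+2\log N$, that the true points are at least $\sigma\sqrt{8\log(100N)}$ apart, and that
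\[
\eta_g/\eta_d\ge100N^2\lambda^2\sigma^2 .
\]
Then every equilibrium with $\Prob_g\ne\Prob_r$ has $\rhomax>1$. If also $\eta_d\le1/\lambda$ and $\eta_g<N\lambda\sigma^2$, the equilibria with $\Prob_g=\Prob_r$ have $\rhomax<1$.
\end{proposition}

Both results are proved in Appendix~\ref{app:slow}. The corresponding statement in \cite{becker22} covers only equilibria whose generated points sit exactly on true points. Proposition~\ref{prop:explicit} covers all equilibria, including approximate mode collapse. Neither of our two results says that trajectories converge when the discriminator is slow. They may oscillate or wander.

\section{Conclusion}
On a torus, a narrow RBF discriminator is enough for GDA to learn any finite data set from almost every initialization, up to a number of misplaced points that does not grow with $N_g$. Mode collapse and divergence in this regime require too few generated points or a violation of \eqref{eq:rates}.

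The result has three limitations. The width $\sigma_0$ comes from a compactness argument and is not explicit. The bound \eqref{eq:main} is informative only when $N_g\gg\sigma^{-(d+3)}$, and we do not claim that this exponent is sharp. Finally, the proof uses both compactness of the domain and $d\ge2$, so it does not give global convergence on $\Real^d$ or on the circle.

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:landscape}}\label{app:landscape}
All appendices use the coordinates of Section~\ref{sec:rescale}. Thus $V_i=B(y_i,1)$, and $|x-y|$ denotes distance on $\T_\ell$ when $x,y$ are points of the torus. Let $r(x)=\min_i|x-y_i|$.

Suppose that the theorem is false. Then there is a sequence of data sets, lengths $\ell\to\infty$, numbers $\varepsilon\ge0$ and $\varepsilon$-stable measures $\mu$ with
\begin{equation}\label{eq:contra}
m:=\err(\mu)>\ell^{d+3}\varepsilon .
\end{equation}
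We omit the sequence index and pass to subsequences freely. In particular, $N_r$ is constant, and the $p_i$ and $m$ converge. Since $m\le4$, both $\varepsilon$ and $\varepsilon/m$ tend to zero. Constants $C$ depend only on $d,p_0,D$ unless a subscript says otherwise.

Apply \eqref{eq:stable} to one point, and to two points with vectors $e$ and $-e$. For distinct $z,z'\in\supp\mu$ and unit $e$, this gives
\begin{equation}\label{eq:S}
|\nabla w(z)|\le\varepsilon^3,\qquad \nabla^2w(z)\preceq5\varepsilon I,\qquad
\partial_e^2w(z)+\partial_e^2w(z')\le4\varepsilon|z-z'|^2+2\varepsilon^2 .
\end{equation}
Let $\mu_o$ be the restriction of $\mu$ to the complement of $\bigcup_iV_i$. Its mass is $\sum_i\Delta_i\le m$. Write
\begin{equation}\label{eq:decomp}
w=\sum_iw_i-K*\mu_o,\qquad w_i=p_iK_{y_i}-\int_{V_i}K_z\,d\mu(z).
\end{equation}
We have $|\nabla^jK(x)|\le C_je^{-|x|^2/3}$. Expanding $K_z$ to second order around $y_i$ therefore gives
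\begin{equation}\label{eq:wi}
|\nabla^jw_i(x)|\le C_j\,m\,e^{-|x-y_i|^2/4}.
\end{equation}

\subsection{No true point holds excess mass}

\begin{lemma}\label{lem:local}
Along a subsequence there are numbers $c_i\ge0$ with $\sum_ic_i=\frac12$ such that:
\begin{enumerate}
\item[(a)] $\Delta_i/m\to c_i$, and $w(y_i+\cdot)/m\to c_ik$ locally uniformly with all derivatives;
\item[(b)] $\mu_o(\{r\le R\})=o(m)$ for every fixed $R$;
\item[(c)] $\mu_o(\T_\ell)/m\to\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$, put $y_i=0$, and identify $\T_\ell$ with the cube $[-\ell/2,\ell/2)^d$. Let $p=\lim p_i>0$.

\emph{Step 1: the limiting witness.} Consider the signed measure
\[
a=(\mu|_{V_i}+\mu_o-p_i\delta_0)/m
\]
on $\Real^d$. It is nonnegative away from $0$. By the definition of $m$, we have $\int\min\{1,|z|^2\}\,da\le1$ and $|\int\psi\,da|\le C\|\psi\|_{C^2}$. The last bound controls the periodic images of $k$, and \eqref{eq:wi} controls the other true points. Hence $w/m+k*a\to0$ locally uniformly with all derivatives.

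We take limits as in the proof of the L\'evy--Khintchine formula. Along a subsequence, $a$ converges vaguely on $\Real^d\setminus\{0\}$ to a measure $\pi\ge0$ with $\int\min\{1,|z|^2\}\,d\pi\le1$. The matrix measure $zz^\top a$ converges vaguely on $\Real^d$ to $\Sigma\delta_0+zz^\top\pi$ for some $\Sigma\succeq0$. Also $\int k\,da\to-c$ and $\int zk\,da\to b$ for some $c\in\Real$, $b\in\Real^d$. Since $k(x-z)=k(x)k(z)e^{x\cdot z}$, it follows that $w/m\to W:=-kF$, where
\begin{equation}\label{eq:F}
F(x)=-c+b\cdot x+\tfrac12x^\top\Sigma x+\int(e^{x\cdot z}-1-x\cdot z)\,k(z)\,d\pi(z).
\end{equation}
Each derivative of $w/m$ is uniformly bounded, so the convergence is locally uniform with all derivatives. By \eqref{eq:S},
\begin{equation}\label{eq:limitS}
\nabla W=0,\quad\nabla^2W\preceq0\qquad\text{at every limit of points of }\supp\mu .
\end{equation}
This includes all points of $\supp\pi$.

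\emph{Step 2: $b=0$.} If $m\to0$, then $\mu(V_i)\to p$ and $\int_{V_i}|z|^2d\mu\to0$. So \eqref{eq:limitS} applies at $0$, and $b=-\nabla W(0)=0$. If $m\to m_\infty>0$, let $\mu_\infty$ be a vague limit of $\mu|_{V_i}+\mu_o$. Then $m_\infty W=pk-k*\mu_\infty$. Integrate $\nabla W=0$ against $\mu_\infty$. The double integral vanishes because $\nabla k$ is odd, which leaves $0=\int zk\,d\mu_\infty=m_\infty b$.

\emph{Step 3: $\pi$ has bounded support.} Assume $\pi\ne0$, and let $L$ be the linear span of $\supp\pi$. For a radius $R_1$, let $\pi'$ be the restriction of $\pi$ to $\{|z|>R_1\}$, a finite measure. Then $-W=kF_1+k*\pi'$, where
\[
F_1(x)=-c'+b'\cdot x+G(x),\qquad
G(x)=\tfrac12x^\top\Sigma x+\int_{|z|\le R_1}(e^{x\cdot z}-1-x\cdot z)\,k\,d\pi,
\]
$c'$ is a constant, and $b'=-\int zk\,d\pi'$. The function $G$ is convex, vanishes at $0$, and increases with $R_1$. For large $R_1$ it is positive on $L\setminus\{0\}$. So there is $\delta>0$ such that $G(x)\ge\delta|x|$ for all large $R_1$ and all $x\in L$ with $|x|\ge1$. Fix such an $R_1$ with $|b'|\le\delta/4$.

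For all real $t$ we have $t(e^t-1)\le(2+|t|)(e^t-1-t)$. For $t\ge0$ this says $e^t\ge1+t+t^2/2$. For $t=-s\le0$ it says $2(1+s)e^{-s}+s^2\ge2$, which holds because the left side increases in $s$. Therefore $x\cdot\nabla G\le(2+R_1|x|)G$. For large $x\in L$ we get $F_1\ge G/2$ and $x\cdot\nabla F_1\le(3+R_1|x|)G$. Hence, for some $R_2>R_1$,
\[
x\cdot\nabla(kF_1)=k\,(x\cdot\nabla F_1-|x|^2F_1)<0\qquad(x\in L,\ |x|>R_2).
\]
The field $\xi(x)=\mathbf 1_{\{|x|>R_2\}}x/|x|$ is monotone, since it is a subgradient of $(|x|-R_2)_+$. By \eqref{eq:limitS},
\[
0=-\int\xi\cdot\nabla W\,d\pi'=\int\xi\cdot\nabla(kF_1)\,d\pi'-\frac12\iint(\xi(x)-\xi(z))\cdot(x-z)\,k(x-z)\,d\pi'(x)\,d\pi'(z).
\]
The right side is negative unless $\pi(\{|x|>R_2\})=0$.

\emph{Step 4: $\pi=0$.} Otherwise choose $x\in\supp\pi$ of maximal norm $R>0$. The equation $\nabla W(x)=0$ reads $\nabla F=xF$, and then $\nabla^2W(x)=k\,[(I+xx^\top)F-\nabla^2F]$. So \eqref{eq:limitS} gives
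\[
x^\top\nabla^2F(x)\,x\ge(R^2+R^4)F(x)=(1+R^2)\,x\cdot\nabla F(x).
\]
Insert \eqref{eq:F} with $b=0$, and write $t=x\cdot z$:
\[
R^2\,x^\top\Sigma x+\int\big[(1+R^2)\,t(e^t-1)-t^2e^t\big]k(z)\,d\pi(z)\le0 .
\]
On $\supp\pi$ we have $t\le R^2$. For $t\ne0$ we have $t(e^t-1)>0$ and $te^t/(e^t-1)<1+\max\{t,0\}\le1+R^2$. The bracket is thus nonnegative, and it is positive for $z$ near $x$. This is a contradiction.

\emph{Step 5: $\Sigma=0$.} Now $W(x)=k(x)(c-\frac12x^\top\Sigma x)$. Suppose that $\Sigma\ne0$. Then $m\to0$, since otherwise $a$ has bounded total variation and the limit of $zz^\top a$ has no atom at $0$. As $\pi=0$, we can choose radii $\delta\to0$ so slowly that $\mu(\{\delta<|z|<1\})=o(m)$. On the ball $\{|z|\le\delta\}$, the measure $\mu$ then has mass $p+o(1)$, first moment $O(m)$, and second moment $m(\Sigma+o(1))$. Consequently
\[
\iint_{|z|,|z'|\le\delta}(z'-z)(z'-z)^\top d\mu\,d\mu=m\,(2p\Sigma+o(1)).
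\]
Let $\beta_0=\tr(\Sigma^2)/(2\tr\Sigma)>0$. The trace of this matrix against $\Sigma-\beta_0I$ is $m(p\tr(\Sigma^2)+o(1))$. So there are $z,z'\in\supp\mu$, both tending to $0$, with
\[
(z'-z)^\top(\Sigma-\beta_0I)(z'-z)\ge\tfrac12mp\tr(\Sigma^2).
\]
Write $z'-z=le$ with $l>0$ and $|e|=1$. Then $l\to0$, $m=O(l^2)$ and $e^\top\Sigma e\ge\beta_0$.

Put $\psi(s)=w(z+se)/m$. Since $\varepsilon=o(m)$, \eqref{eq:S} gives
\[
\psi'(0)=o(l^3),\qquad\psi'(l)=o(l^3),\qquad\psi''(0)+\psi''(l)\le o(l^2).
\]
By the mean value theorem, $\psi''(s_1)=o(1)$ for some $s_1\in[0,l]$. By the trapezoid rule, there is $s_2\in[0,l]$ with
\[
\frac{l^3}{12}\psi''''(s_2)=\frac l2\big(\psi''(0)+\psi''(l)\big)-\big(\psi'(l)-\psi'(0)\big)\le o(l^3).
\]
For a limit direction $e$ we conclude that $\partial_e^2W(0)=0$ and $\partial_e^4W(0)\le0$. But with $\beta=e^\top\Sigma e>0$,
\[
W(se)=c-\frac{c+\beta}2s^2+\frac{c+2\beta}8s^4+O(s^6).
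\]
The first condition gives $c=-\beta$, and the second then gives $\beta\le0$. This is a contradiction.

\emph{Step 6: conclusion.} We have shown that $W=ck$. Since $\pi=0$, part (b) holds near $y_i$. Since also $\Sigma=0$, we have $\int_{V_i}|z|^2d\mu=o(m)$. Hence $\int k\,da=-\Delta_i/m+o(1)$ and $\int zk\,da=m^{-1}\int_{V_i}z\,d\mu+o(1)$. Therefore $\Delta_i/m\to c$ and $\int_{V_i}z\,d\mu=o(m)$.

If $c<0$, then eventually $\mu(V_i)>p_i$, so $0$ is a limit of points of $\supp\mu$. Then $\nabla^2W(0)=-cI$ contradicts \eqref{eq:limitS}. Thus $c_i:=c\ge0$. After doing this for every $i$, the definition of $m$ gives $m=\sum_i|\Delta_i|+\mu_o(\T_\ell)+o(m)$. Together with $\mu_o(\T_\ell)=\sum_i\Delta_i$, this proves $\sum_ic_i=\frac12$ and (c).
\end{proof}

\subsection{Two weighted inequalities}
Number the true points so that $c_1\ge1/(2N_r)$. We use a weight that is large at the underfull point $y_1$ and small at the other true points. Let $S=D\ell/8$ and $\langle s\rangle=(1+|s|^2)^{1/2}$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
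\[
\log\chi(x)=\sum_i\alpha_i\,\zeta\Big(\frac{|x-y_i|}S\Big)\log\frac{\langle x-y_i\rangle}{\ell},\qquad
\alpha_1=-d,\quad\alpha_i=d+4\ \ (i\ne1),\qquad\theta(x)=\frac1{\langle r(x)\rangle}.
\]
The balls $B(y_i,2S)$ are disjoint. On $B(y_i,S)$ we have $\chi=(\langle x-y_i\rangle/\ell)^{\alpha_i}$. On $\Omega=\T_\ell\setminus\bigcup_iB(y_i,S/2)$, both $\chi$ and $\ell\theta$ lie between $1/C$ and $C$. Everywhere,
\[
|\nabla\chi|\le C\theta\chi,\qquad|\nabla^2\chi|\le C\theta^2\chi .
\]
In particular $\log\chi$ is $C$-Lipschitz, as is $\log\theta$. Polar coordinates give
\begin{equation}\label{eq:integrals}
\int\chi\theta^{-2}\le C\ell^{d+2},\qquad
\int_{r\ge R}\chi^{-1}\theta^{-2}\le C\ell^{d+4}(R^{-2}+\ell^{-2})\quad(R\ge1).
\end{equation}

Let $\varphi(x)=(2/\pi)^{d/4}e^{-|x|^2}$, so that $\varphi*\varphi=k$. Regard $\mu_o$ as a periodic measure on $\Real^d$ and set
\[
u=\varphi*\mu_o,\qquad U=\varphi*u,\qquad
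\Nn^2=\int_{\T_\ell}\theta^2\chi u^2,\qquad
\mathcal I=-\int_{\T_\ell}\dv(\chi\nabla U)\,d\mu_o .
\]
Thus $U$ is the function $K*\mu_o$ in \eqref{eq:decomp}. If $\omega>0$ and $\log\omega$ is $C$-Lipschitz, then $\varphi*\omega$ is comparable to $\omega$. By Fubini's theorem and Jensen's inequality,
\begin{equation}\label{eq:slowvar}
\int\omega\,d\mu_o\le C\int\omega u,\qquad\int\omega U^2\le C\int\omega u^2 .
\end{equation}

\begin{lemma}\label{lem:weighted}
For large $\ell$,
\begin{align}
\int\chi|\nabla u|^2&\le2\mathcal I+C\int\theta^4\chi u^2,\label{eq:cacc}\\
\Nn^2&\le C\int\chi|\nabla u|^2+C\ell^d\sup_{V_1}u^2 .\label{eq:hardy}
\end{align}
\end{lemma}

The error term in \eqref{eq:cacc} carries $\theta^4$, while $\Nn^2$ carries only $\theta^2$. This will let us absorb it away from the true points.

\begin{proof}
Since $\nabla U=\varphi*\nabla u$, Fubini's theorem gives $\mathcal I=\int_{\T_\ell}\nabla u\cdot Y$, where
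\[
Y(x)=-\int_{\Real^d}\nabla_z\big[\chi(z)\varphi(z-x)\big]d\mu_o(z).
\]
Expand $\chi(z)=\chi(x)+\nabla\chi(x)\cdot(z-x)+q(x,z)$. The remainder satisfies $|q|+|\nabla_zq|\le C\theta(x)^2\chi(x)e^{C|z-x|}$. Using $x\varphi(x)=-\frac12\nabla\varphi(x)$ for the linear term and $\mu_o\ge0$ for the remainder, we obtain
\[
Y=\chi\nabla u+\tfrac12\nabla^2u\,\nabla\chi+O(\theta^2\chi U).
\]
The middle term contributes $\frac14\int\nabla\chi\cdot\nabla|\nabla u|^2=-\frac14\int(\tr\nabla^2\chi)|\nabla u|^2$ to $\mathcal I$. Also $|\nabla u|\le CU$, because $|\nabla\varphi|\le Ck$. Hence
\[
\int\chi|\nabla u|^2\le\mathcal I+C\int\theta^2\chi|\nabla u|\,U\le\mathcal I+\frac12\int\chi|\nabla u|^2+C\int\theta^4\chi U^2 .
\]
Now \eqref{eq:slowvar} gives \eqref{eq:cacc}.

We prove \eqref{eq:hardy} on three regions in turn. Along each ray from $y_1$, integration by parts gives
\[
2\int_1^S\frac{u^2}{s^3}\,ds\le u(1)^2+2\int_1^S\frac{uu'}{s^2}\,ds\le u(1)^2+\int_1^S\frac{u^2}{s^3}\,ds+\int_1^S\frac{(u')^2}s\,ds .
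\]
Multiply by $\ell^d$ and integrate over directions. This bounds $\int_{B(y_1,S)}\theta^2\chi u^2$ by the right side of \eqref{eq:hardy}.

Next, there is a number $\bar u$ with $\int_\Omega(u-\bar u)^2\le C\ell^2\int_\Omega|\nabla u|^2$. Indeed, each annulus $\{S/2<|x-y_i|<S\}$ is connected because $d\ge2$. So $u$ extends from it into the inner ball with Dirichlet energy at most $C$ times that on the annulus, and the Poincar\'e inequality of $\T_\ell$ applies to the extension. The annulus around $y_1$ has volume at least $\ell^d/C$, so it controls $\bar u$:
\[
\ell^{-2}\int_\Omega u^2\le C\int_\Omega|\nabla u|^2+C\ell^{-2}\int_{\Omega\cap B(y_1,S)}u^2 .
\]
This bounds $\int_\Omega\theta^2\chi u^2$.

Finally, center coordinates at $y_i$ with $i\ne1$. Since $\dv(x\langle x\rangle^{d+2})\ge d\langle x\rangle^{d+2}$, integration by parts and Cauchy--Schwarz give $\int\langle x\rangle^{d+2}v^2\le C\int\langle x\rangle^{d+4}|\nabla v|^2$ for smooth compactly supported $v$. Take $v=\zeta(2|x|/S)u$ and divide by $\ell^{d+4}$:
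\[
\int_{B(y_i,S/2)}\theta^2\chi u^2\le C\int\chi|\nabla u|^2+C\ell^{-2}\int_\Omega u^2 .
\]
Adding the three bounds proves \eqref{eq:hardy}.
\end{proof}

\subsection{No mass rests between the true points}
Set
\[
\bar m=\ell^{-(d+4)/2}m,\qquad\tau=\int e^{-|z-y_1|^2/4}\,d\mu_o(z).
\]
We will show that $\Nn\le C\bar m$. Let $R$ be a large constant, chosen below. Each estimate holds far enough along the sequence, depending on $R$, but the constants $C$ do not depend on $R$.

\emph{Step 1: the empty region around $y_1$.} The only critical point of $c_1k$ is a nondegenerate maximum at $0$. By Lemma~\ref{lem:local}(a) and \eqref{eq:S}, all points of $\supp\mu\cap B(y_1,R)$ are within $o(1)$ of $y_1$. In particular,
\begin{equation}\label{eq:hole}
\mu_o(B(y_1,R))=0 .
\end{equation}
On a fixed small ball around $y_1$ we have $\nabla^2w\preceq-\frac12c_1mI$. So any two of these points are within $C\varepsilon^3/m\le\varepsilon$ of each other. For such a point $z$, \eqref{eq:decomp}, \eqref{eq:wi} and $\nabla K(0)=0$ give
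\[
\nabla w(z)=p_1\nabla K(z-y_1)+O\big(\varepsilon+\tau+me^{-D^2\ell^2/8}\big).
\]
Since $|\nabla K(x)|\ge|x|/2$ for small $x$, we get $|z-y_1|\le\varrho:=C(\varepsilon+\tau+me^{-D^2\ell^2/8})$. Therefore
\begin{equation}\label{eq:w1}
w_1=\Delta_1K_{y_1}+\widetilde w_1,\qquad
\widetilde w_1=\int_{V_1}(K_{y_1}-K_z)\,d\mu(z),\qquad
|\nabla\widetilde w_1|+|\nabla^2\widetilde w_1|\le C\varrho\,e^{-|x-y_1|^2/4}.
\end{equation}

\emph{Step 2: an upper bound for $\mathcal I$.} By \eqref{eq:decomp} and \eqref{eq:w1},
\[
\mathcal I=\int\dv(\chi\nabla w)\,d\mu_o-\sum_{i\ne1}\int\dv(\chi\nabla w_i)\,d\mu_o-\Delta_1\int\dv(\chi\nabla K_{y_1})\,d\mu_o-\int\dv(\chi\nabla\widetilde w_1)\,d\mu_o .
\]
We bound the four terms in order.
\begin{itemize}
\item By \eqref{eq:S}, $\dv(\chi\nabla w)\le C\varepsilon\chi$ on $\supp\mu$. By \eqref{eq:slowvar}, Cauchy--Schwarz, \eqref{eq:integrals} and \eqref{eq:contra}, the first term is at most $C\varepsilon\ell^{(d+2)/2}\Nn\le C\bar m\Nn$.
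\item For $i\ne1$ we have $\chi(x)\le\ell^{-(d+4)}e^{C|x-y_i|}$. By \eqref{eq:wi} and $\mu_o(\T_\ell)\le m$, the second term is at most $C\bar m^2$.
\item The third term is nonpositive. Indeed $\Delta_1>0$, and by \eqref{eq:hole} each periodic image of $k$ is evaluated at a displacement $x$ with $|x|\ge R$. There $\dv(\chi\nabla k)\ge\chi k\,(|x|^2-d-C|x|)\ge0$, provided $R$ is large.
\item Since $\chi\le C\ell^d$, the fourth term is at most $C\ell^d\varrho\tau\le C(\ell^d\tau^2+\bar m^2)$, by \eqref{eq:w1} and \eqref{eq:contra}.
\end{itemize}
Thus $\mathcal I\le C(\bar m\Nn+\bar m^2+\ell^d\tau^2)$.

\emph{Step 3: absorbing the errors.} Let $R_0\ge1$. We have $u\le Cm$ everywhere, and $u\le C_{R_0}\tau$ on $B(y_1,R_0)$. Splitting the integral at $r=R_0$ gives
\[
\int\theta^4\chi u^2\le R_0^{-2}\Nn^2+C_{R_0}(\bar m^2+\ell^d\tau^2).
\]
Combine this with Lemma~\ref{lem:weighted} and Step 2, and fix $R_0$ large, independently of $R$. We obtain
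\begin{equation}\label{eq:almost}
\Nn^2\le C(\bar m^2+\ell^d\tau^2).
\end{equation}
There is a constant $A$ with $\theta^2\chi\ge\ell^de^{-A|x-y_1|}$ and $A\ge1$. By \eqref{eq:hole}, \eqref{eq:slowvar} and Cauchy--Schwarz,
\[
\tau\le Ce^{-R^2/8}\int e^{-A|z-y_1|}d\mu_o\le Ce^{-R^2/8}\int e^{-A|x-y_1|}u\le Ce^{-R^2/8}\ell^{-d/2}\Nn .
\]
Now fix $R$ so large that the term $C\ell^d\tau^2$ in \eqref{eq:almost} is at most $\Nn^2/2$. This gives $\Nn\le C\bar m$.

\emph{Step 4: the contradiction.} For any $R'\ge2$, Cauchy--Schwarz and \eqref{eq:integrals} give
\[
\mu_o(\{r\ge R'\})\le C\int_{r\ge R'-1}u\le C\Nn\,\ell^{(d+4)/2}\Big(\frac1{R'}+\frac1\ell\Big)\le Cm\Big(\frac1{R'}+\frac1\ell\Big).
\]
With Lemma~\ref{lem:local}(b), and since $R'$ is arbitrary, this shows that $\mu_o(\T_\ell)=o(m)$. That contradicts Lemma~\ref{lem:local}(c), and Theorem~\ref{thm:landscape} follows. \qed

\section{Proof of Theorem~\ref{thm:slow} and Proposition~\ref{prop:explicit}}\label{app:slow}
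Write $N=N_g$ and $Z=(z_j)$. Give $(\Real^d)^N$ the norm $|v|_N^2=N^{-1}\sum_j|v_j|^2$ and the matching inner product. Define
\[
Bg=(\nabla g(z_j))_j,\qquad B^*v=\frac1N\sum_j\partial_{v_j}K_{z_j},\qquad H_g=\operatorname{diag}\big(\nabla^2g(z_j)\big),\qquad E(Z)=\tfrac12\|w\|^2 .
\]
By \eqref{eq:bounds}, $\|B\|\le2$ and $\|H_g\|\le2\|g\|$. The derivative of $Z\mapsto w$ is $-B^*$. So $E$ has gradient $-Bw$ and Hessian $BB^*-H_w$, whose norm is at most $8$. The Jacobian of \eqref{eq:scaled} at $(Z,g)$ is
\begin{equation}\label{eq:J}
J(v,\psi)=\big(v+h\kappa(H_gv+B\psi),\ (1-h)\psi-hB^*v\big).
\end{equation}
The next lemma uses the same matrix pencil as the linearization in \cite{becker22,becker23}. It holds on both $\T_\ell$ and $\Real^d$.

\begin{lemma}\label{lem:pencil}
At an equilibrium with $\rhomax\le1$, for all $s\ge0$ and all $v$,
\[
\sum_jv_j^\top\nabla^2w(z_j)v_j\le\frac1{N(1+s)}\Big\|\sum_j\partial_{v_j}K_{z_j}\Big\|^2+\frac s\kappa\sum_j|v_j|^2 .
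\]
\end{lemma}

\begin{proof}
The claim is that the symmetric matrix $P(s)=(s/\kappa)I-H_w+BB^*/(1+s)$ is positive semidefinite. It is positive definite for large $s$. If it had a negative eigenvalue at some $s_0\ge0$, there would be $s>s_0$ and $v\ne0$ with $P(s)v=0$. By \eqref{eq:J} with $g=w$, the vector $(v,-B^*v/(1+s))$ would then be an eigenvector of $J$ with eigenvalue $1+hs>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Lemma~\ref{lem:pencil} with $s=0$ shows that $\mu$ is $(1/N)$-stable. With $\varepsilon=(N\kappa)^{-1/3}$ and $s=\kappa\varepsilon^2$, it shows that $\mu$ is $\varepsilon$-stable. Theorem~\ref{thm:landscape} now gives \eqref{eq:slow}.

The function $E$ is real analytic on a compact manifold. By the \L{}ojasiewicz gradient inequality (see \cite{absil}), each point $Z^*$ has a neighborhood on which
\begin{equation}\label{eq:loj}
|E(Z)-E(Z^*)|^{\alpha}\le C'|Bw|_N
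\end{equation}
for some $\alpha\in[\frac12,1)$ and $C'$. All critical points in that neighborhood have the same value, so $E$ has finitely many critical values. For small $\gamma$, \eqref{eq:slow} and \eqref{eq:mmderr} put $E$ below every positive critical value. Hence $E=0$ and $\Prob_g=\Prob_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Here $K=k$, $\|\partial_eK_z\|=1$, $\kappa\ge100N$ and $d\ge8$. The $y_i$ are at least $D_0=\sqrt{8\log(100N)}>6.5$ apart. Consider an equilibrium with $\rhomax\le1$. Lemma~\ref{lem:pencil} with $s=9$ gives $N\nabla^2w(z_j)\preceq0.19I$. Put $\Gamma(x)=(1-|x|^2/d)k(x)$. Taking the trace and dividing by $d$,
\[
\sum_l\Gamma(z_j-z_l)-\sum_i\Gamma(z_j-y_i)\le0.19 .
\]
We have $\Gamma\le k$ and $N\Gamma\ge-(2N/d)e^{-d/2-1}\ge-0.01$. Let $r_j$ be the distance from $z_j$ to a nearest true point. The other true points are at distance at least $D_0/2$, so they contribute at most $Ne^{-D_0^2/8}=0.01$ to the second sum. Therefore
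\[
1+\sum_{l\ne j}\max\{\Gamma(z_j-z_l),0\}\le e^{-r_j^2/2}+0.21 .
\]
It follows that $e^{-r_j^2/2}\ge0.79$, so $r_j^2<0.472$, and that $\Gamma(z_j-z_l)\le0.21$ for $l\ne j$. Two generated points with the same nearest true point would have $|z_j-z_l|^2<1.89$, and hence $\Gamma(z_j-z_l)>0.29$. So after relabeling, $r_j=|z_j-y_j|<0.7$ for every $j$.

Choose $j$ with $r_j$ maximal. The equilibrium equation is
\[
-\nabla k(z_j-y_j)=\sum_{l\ne j}\big[\nabla k(z_j-y_l)-\nabla k(z_j-z_l)\big].
\]
The left side has norm at least $0.79r_j$. The segments $[y_l,z_l]$ are at distance at least $D_0-1.4\ge D_0/\sqrt2$ from $z_j$, and $\|\nabla^2k(x)\|\le2e^{-|x|^2/4}$. So the right side has norm at most $0.02r_j$. Hence $r_j=0$ and $\Prob_g=\Prob_r$.

If $\Prob_g=\Prob_r$, then $w=0$ and the computation is that of \cite{becker23}. The operator $J$ differs from $(1-h)I$ by finite rank. By \eqref{eq:J}, its spectrum consists of $1-h$ and numbers $1+hs$, where $s^2+s+\kappa\beta=0$ and $\beta$ is an eigenvalue of $BB^*$. We have $0<\beta\le1$, because the first partial derivatives of $K_z$ at distinct points are linearly independent and $\|B\|\le1$. Real roots $s$ lie in $(-1,0)$. Complex roots give $|1+hs|^2=1-h+h^2\kappa\beta$. The assumptions say that $h\le1$ and $h\kappa<1$, so $\rhomax<1$.
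\end{proof}

\section{Proof of Theorem~\ref{thm:global} and Corollary~\ref{cor:time}}\label{app:global}
We keep the notation of Appendix~\ref{app:slow}. Condition \eqref{eq:rates} says that $h\le1$ and $\kappa\le1/30$. Each $g^t$ is a convex combination of $0$ and witness functions, so $\|g^t\|\le2$. By Theorem~\ref{thm:slow}, it suffices to prove that every trajectory converges and that almost every limit has $\rhomax\le1$.

\subsection{Every trajectory converges}
We combine a Lyapunov function of a kind that is standard for two-timescale GDA \cite{linjinjordan,fiez} with the \L{}ojasiewicz argument of \cite{absil}. Let $e=g^t-w^t$ and $v=Bg^t$, so that $Z^{t+1}-Z^t=h\kappa v$. The Hessian bound and $Bw^t=v-Be$ give
\[
E(Z^{t+1})\le E(Z^t)-h\kappa(1-4h\kappa)|v|_N^2+2h\kappa\|e\|\,|v|_N .
\]
Also $\|g^{t+1}-w^{t+1}\|\le(1-h)\|e\|+2h\kappa|v|_N$. By convexity, the square of this is at most $(1-h)\|e\|^2+4h\kappa^2|v|_N^2$. Put $\Lambda^t=E(Z^t)+\|g^t-w^t\|^2$. Using $2\kappa\|e\||v|_N\le\frac12\|e\|^2+2\kappa^2|v|_N^2$, we get
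\begin{equation}\label{eq:descent}
\Lambda^t-\Lambda^{t+1}\ge h\kappa(1-10\kappa)|v|_N^2+\frac h2\|e\|^2\ge\frac h2\big(\kappa|v|_N^2+\|e\|^2\big).
\end{equation}
So $\Lambda^t$ decreases to a limit $\Lambda^\infty$, while $v\to0$, $e\to0$ and $E(Z^t)\to\Lambda^\infty$.

If $\Lambda^t=\Lambda^\infty$ for some $t$, the trajectory is constant from then on. Otherwise, cover the compact level set $\{E=\Lambda^\infty\}$ by finitely many neighborhoods as in \eqref{eq:loj}. For large $t$ and some $\alpha\in[\frac12,1)$, this gives $(\Lambda^t-\Lambda^\infty)^\alpha\le C''(|v|_N+\|e\|)$. By concavity and \eqref{eq:descent},
\[
(\Lambda^t-\Lambda^\infty)^{1-\alpha}-(\Lambda^{t+1}-\Lambda^\infty)^{1-\alpha}\ge(1-\alpha)\frac{\Lambda^t-\Lambda^{t+1}}{(\Lambda^t-\Lambda^\infty)^\alpha}\ge c''|v|_N ,
\]
with $c''>0$ independent of $t$. Thus the steps of $Z^t$ are summable and $Z^t$ converges. Since $e\to0$, the sequence $g^t$ converges too, and the limit is an equilibrium.

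\subsection{Almost every limit has $\rhomax\le1$}
The usual argument for avoiding unstable equilibria \cite{lee} randomizes the whole state. Here $g^0=0$ is fixed, so we must also check that the set of initial states is transverse to the set attracted by an unstable equilibrium.

\emph{Step 1: tangent spaces remain graphs.} For a state $(Z,g)$ with $\|g\|\le2$ and a linear map $M:(\Real^d)^N\to\Hil$ with $\|M\|\le3$, define
\[
T(M)=I+h\kappa(H_g+BM),\qquad\mathcal F(M)=\big((1-h)M-hB^*\big)T(M)^{-1}.
\]
Since $\|T(M)-I\|\le10h\kappa\le h/3$, the inverse exists and $\|\mathcal F(M)\|\le(3-h)/(1-h/3)=3$. By \eqref{eq:J}, $J$ maps the graph of $M$ onto the graph of $\mathcal F(M)$. The identity
\[
\mathcal F(M)-\mathcal F(M')=\big[(1-h)I-h\kappa\mathcal F(M')B\big](M-M')\,T(M)^{-1}
\]
shows that $\mathcal F$ is a contraction with factor $(1-h+6h\kappa)/(1-10h\kappa)<1$. Consequently, the derivative of $Z^0\mapsto(Z^t,g^t)$ has as its range the graph of a map $M_t$. Here $M_0=0$ and $M_{t+1}=\mathcal F(M_t)$, with $\mathcal F$ taken at $(Z^t,g^t)$.

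\emph{Step 2: the limiting graph contains the unstable directions.} Fix an equilibrium with $\rhomax>1$. Let $J$ be its Jacobian and $M_*$ the fixed point of its map $\mathcal F$. Since $J-(1-h)I$ has finite rank, $J$ has finite spectrum. Split the state space as $E^u\oplus E^{cs}$, according to whether the eigenvalues have modulus greater than $1$ or at most $1$. The space $E^u$ is nonzero and finite dimensional.

The graph of $M_*$ is invariant under $J$. On the quotient by this graph, with coordinate $\psi-M_*v$, the operator $J$ acts as $(1-h)I-h\kappa M_*B$. This has norm at most $1-h+6h\kappa<1$. So the image of $E^u$ in the quotient is zero, that is, $E^u$ lies in the graph of $M_*$.

\emph{Step 3: a cone condition.} Choose $1<a_1<a_2$ and equivalent norms in which $J$ has norm at most $a_1$ on $E^{cs}$ and expands $E^u$ by at least $a_2$. Consider the closed cone $\mathcal C=\{\xi:|\xi^u|\le|\xi^{cs}|\}$. Let $\mathcal U$ be a small closed ball around the equilibrium, so that the update map differs from its linearization by a map with small Lipschitz constant on $\mathcal U$. If two trajectories in $\mathcal U$ differ by a vector outside $\mathcal C$, then their next difference is also outside $\mathcal C$, and its $E^u$ component is larger by a fixed factor greater than $1$. Hence two trajectories that stay in $\mathcal U$ for all $t\ge t_0$ have their difference in $\mathcal C$ for all $t\ge t_0$.

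By Step 2, the graph of any $M$ close to $M_*$ contains a vector outside $\mathcal C$. The contractions $\mathcal F$ depend continuously on the state, uniformly in $M$. So we can shrink $\mathcal U$ until, along every trajectory that eventually stays in $\mathcal U$, the graph of $M_t$ is not contained in $\mathcal C$ for large $t$.

\emph{Step 4: measure zero.} Let $\mathcal S_{t_0}$ be the closed set of those $Z^0$ whose trajectory lies in $\mathcal U$ for all $t\ge t_0$. Suppose it has positive measure, and take a Lebesgue density point. At that point every direction is a limit of secant directions of $\mathcal S_{t_0}$. By the cone condition, the range of the derivative of $Z^0\mapsto(Z^t,g^t)$ lies in $\mathcal C$ for every $t\ge t_0$. This range is the graph of $M_t$, which contradicts Step 3. So every $\mathcal S_{t_0}$ is null.

Countably many interiors of such balls $\mathcal U$ cover all equilibria with $\rhomax>1$. The initial conditions that converge to any of these equilibria therefore form a null set. This proves Theorem~\ref{thm:global}. \qed

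\subsection{Proof of Corollary~\ref{cor:time}}
We use the main theorem of \cite{jin17}. Let $\Psi:\Real^n\to\Real$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, let $\Psi(x^0)-\inf\Psi\le\Psi_0$, and let $\epsilon\le L_1^2/L_2$. With probability at least $1-\delta$, perturbed gradient descent returns a point with $|\nabla\Psi|\le\epsilon$ and $\nabla^2\Psi\succeq-\sqrt{L_2\epsilon}\,I$ within
\[
O\Big(\frac{L_1\Psi_0}{\epsilon^2}\log^4\frac{nL_1\Psi_0}{\epsilon^2\delta}\Big)
\]
iterations.

Apply this to $\Psi=NE$, viewed as a periodic function on $\Real^{Nd}$ with the Euclidean norm. Its gradient is $-(\nabla w(z_j))_j$ and its Hessian is $BB^*-H_w$. By \eqref{eq:bounds} and the bound on third derivatives, we may take $L_1=8$, $\Psi_0=2N$, and an absolute constant $L_2\ge1$. With $\epsilon=N^{-4}/L_2$, the output satisfies $|\nabla w(z_j)|\le N^{-3}$ for all $j$ and $H_w\preceq BB^*+N^{-2}I$. It is therefore $(1/N)$-stable, and Theorem~\ref{thm:landscape} gives \eqref{eq:main}. \qed

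\end{document}
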